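# Undecidability and Stable Aperiodicity in the Optimal Communication Tree Problem for Regular Sensor Layouts

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sensors form a doubly periodic set in the plane, each sensor pays the largest weight of its incident edges, and we seek a communication network of least mean energy. For integer coordinates and weights equal to squared distances, we prove that no algorithm decides whether the minimal span is asymptotically optimal, although the optimal mean energy can be computed to any accuracy. For weights $d^s$ with any fixed $s\ge1$, we construct a nonempty open set of layouts in which no optimal network is invariant under a nonzero translation. This holds even if connectivity is relaxed to the absence of finite components. The existence of a periodic optimal network is also undecidable, even when the answer is known to survive all sufficiently small periodic perturbations of the weights.

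**Keywords:** *wireless sensor network, spanning tree, periodic layout, undecidability, aperiodic tiling*

## INTRODUCTION

A wireless sensor spends energy of order $d^s$ to transmit over a distance $d$, and its transmitter must reach its farthest neighbor in the network. Thus, if $c_{xy}$ is the weight of the link between $x$ and $y$, then in a communication graph $T$ the sensor $x$ spends
$$E_x(T)=\sup_{y:\,xy\in T}c_{xy}.$$
The optimal communication tree problem asks for a spanning tree with the least total energy. In practice it is often replaced by the *minimal span*, the spanning tree of least total edge weight.

Sensors that monitor a large region are often placed by repeating one pattern. Erzin, Plotnikov, and Shamardin [1] observed that the minimal span is optimal for the regular coverings of [2], but not for model III of [3]. Their observation leads to two questions. Can one tell from the pattern whether the minimal span is optimal? If it is not, can the optimum at least be attained by a network that repeats, perhaps with a larger period?

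For finite graphs, a $(5/3+\varepsilon)$-approximation is given in [4] and a randomized $(3/2+\varepsilon)$-approximation in [5]. NP-hardness in the plane is proved in [6, 7], and the limit of the optimum for random layouts is studied in [8]. These results do not answer the two questions. Our basic gadget, in which clusters are attached to a connected backbone, follows the covering reductions of [1, 7].

Undecidability is familiar in other periodic problems. It holds for tilings [9, 10], for periodic satisfiability [11], and for the exact energy per site of two-dimensional lattice models [12]. Lattice models without periodic ground states appear in [13]. Miękisz [14] constructed such models that are stable under small two-body perturbations, by controlling the frequencies of local patterns. In these works the interaction is designed freely. In our problem it is fixed, and only the positions of the sensors can be chosen.

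We answer both questions in the negative. For $s=2$ and integer coordinates, asymptotic optimality of the minimal span is undecidable (Theorem 2). For every fixed $s\ge1$, each Wang tile set that tiles the plane yields a layout that has a periodic optimal network exactly when the tiles admit a periodic tiling. This equivalence persists under all sufficiently small periodic changes of the positions or weights (Theorem 3).

Stability is the main difficulty. Moving the sensors changes the prices of all local states, and an arbitrarily small gain per unit area can pay for sparse violations of the tiling rules. We hide the tiling from every gadget, so that all tilings have exactly the same price. The hiding method is adapted from private circuits [15] and one-time truth tables [16], with a periodic sequence in place of random bits.

## 1. STATEMENT OF THE PROBLEM AND PASSAGE TO THE LIMIT

For a finite set $V$ of sensors, the problem is
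$$W(T)=\sum_{x\in V}E_x(T)\to\min \tag{1}$$
over the spanning trees $T$ of $V$. Allowing all connected graphs does not change the minimum.

A *layout* is a set $X=\{x_1,\dots,x_k\}+\Lambda\subset\mathbb R^2$, where $\Lambda$ is a lattice and the $x_i$ are distinct modulo $\Lambda$. Fix a basis and identify $\Lambda$ with $\mathbb Z^2$. The translate of $\{x_1,\dots,x_k\}$ by $z$ is the *cell* $z$, and $X(B)$ is the union of the cells $z\in B$. Put $Q_N=\{-N,\dots,N\}^2$ and $X_N=X(Q_N)$. Distances between cells are measured in the maximum norm.

Fix $s\ge1$. The weights $c_{xy}$ are symmetric and $\Lambda$-invariant, and $c_{xy}/|x-y|^s$ lies between two positive constants. They are *$\eta$-close* if this ratio always lies in $[1-\eta,1+\eta]$. If we move $x_1,\dots,x_k$ and the basis of $\Lambda$ slightly enough, then the $s$th powers of the new distances are $\eta$-close weights on $X$.

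A *network* is a graph on $X$ without finite components. It is *periodic* if it is invariant under a sublattice of finite index. We do not insist on a spanning tree, since $\mathbb Z^2$ cannot act freely on a tree and periodicity would then be impossible for a trivial reason. Put
$$\overline W(T)=\limsup_{N\to\infty}\frac1{|X_N|}\sum_{x\in X_N}E_x(T),\qquad w=\inf_T\overline W(T).$$
A network is *optimal* if $\overline W(T)=w$. We consider only networks with $\overline W(T)<\infty$.

For objects invariant under a sublattice of index $\nu$, all counts and sums are taken *per period*, that is, over one representative of each class. In particular, $W(T)=k\nu\overline W(T)$ for a periodic network.

Let $b$ be the largest weight of an edge inside a cell or between two adjacent cells. Call an edge *short* if its weight is at most $b$. Short edges connect every rectangle of cells, so $w\le b$. Adding a short edge increases the total energy by at most $2b$. The letter $K$ denotes constants, which may change from line to line.

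For a network $T$ and sets of cells $B\subseteq D$ with $B$ finite, put
$$Y_z=\sum_{x\in X(B+z)}E_x(T)+2b\,\bigl|\{x\in X(B+z): x\text{ has a neighbor outside }X(D+z)\}\bigr|.$$

**Lemma 1.** *Suppose that, for every $r\ge1$, at most $Lr$ cells of $B$ lie within distance $r$ of the complement of $D$. Then*
$$\inf_zY_z\le k|B|\,\overline W(T)+KL\,(1+\overline W(T)),$$
*where $K$ depends only on the layout and the weights.*

*Proof.* Since $s\ge1$, an edge at $x$ joins cells at distance at most $K(1+E_x(T))$. Hence $x$ contributes at most $|B|E_x(T)+2bKL(1+E_x(T))$ to the sum of all $Y_z$. Average over $z\in Q_N$ and let $N\to\infty$. □

Let $W_n$ be the optimum of (1) on a square of $n\times n$ cells, and take this square as $B=D$. Every component of the restriction of $T$ to $X(B+z)$ contains a sensor with a neighbor outside. Joining the components by short edges gives $W_n\le Y_z$. Lemma 1 with $L=4n$ therefore yields $W_n\le kn^2w+Kn$.

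Conversely, repeat an optimal tree of the square periodically, and join each copy to its right neighbor by a short edge. This periodic network has mean energy at most $(W_n+2b)/(kn^2)$.

Finally, partition $\mathbb Z^2$ into squares whose sides tend to infinity but are negligible compared with their distances from the origin. Take an optimal tree in each square, and join these trees into one tree by short edges. The resulting mean energy is $w$. We have obtained the following.

**Theorem 1.** *For every layout, $|W_n/(kn^2)-w|\le K/n$. The value $w$ is attained by a spanning tree of $X$, and it is the infimum of the mean energies of periodic networks.*

The constant is explicit. In particular, for squared distances and integer coordinates, $w$ can be computed to any accuracy.

**Lemma 2.** *Suppose that an optimal network is invariant under a nonzero vector $v\in\Lambda$, and let $v'\in\Lambda$ be linearly independent of $v$. Then, for every $n$, there is a network $T_n$ with periods $v$ and $nv'$ such that $W(T_n)\le k\nu_n w+K$. Here $\nu_n$ is the number of cells per period, and $K$ does not depend on $n$.*

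*Proof.* Let $D$ consist of the cells $\alpha v+\alpha'v'$ with real $\alpha$ and $0\le\alpha'<n$, and let $B$ consist of those with $0\le\alpha<1$. Lemma 1 applies with $L$ independent of $n$. Choose $z$ with $Y_z\le k\nu_nw+K$.

Restrict the network to $X(D+z)$ and repeat it with period $nv'$. Each finite component contains a sensor that had a neighbor outside its strip. Adding a short edge that leaves a finite component, together with all its translates, decreases the number of classes of finite components. Thus we obtain a network of energy at most $Y_z$ per period. □

## 2. REALIZATION OF PERIODIC FORMULAS BY SENSORS

A *periodic formula* is a conjunction of clauses on whose variables and clauses $\mathbb Z^2$ acts freely, with finitely many classes. Each clause has one, two, or three literals of distinct variables, and each variable occurs in some clause. We attach the clauses to cells in a periodic way. The formula is *plane* if its incidence graph is drawn periodically by polygonal arcs without crossings.

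We use the crossover of Lichtenstein [17]. It is a finite formula with clauses of at most three literals, drawn without crossings in a disk, with variables $\xi,\zeta,\xi',\zeta'$ on the boundary in this order. Values of these four variables extend to a solution if and only if $\xi=\xi'$ and $\zeta=\zeta'$. With this formula, any crossing can be removed locally by adding auxiliary variables.

Given a plane formula $F$, we construct a layout in four steps, each performed periodically.

**Step 1.** Replace each variable $\xi$ by a small cycle of at least two copies $\xi_1,\dots,\xi_r$, joined by the clauses $\neg\xi_i\vee\xi_{i+1}$ with indices modulo $r$. Give each old occurrence of $\xi$ to a separate copy.

Split each copy into two nearby points, one for each of its literals. Call these points *hubs*, and join them by a *pair arc*. The occurrence arcs of a literal now end at its hub. A copy has at most three occurrences, so no crossings arise. Each hub meets at most three arcs. Color all these arcs white.

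**Step 2.** Draw one black horizontal line in each row of cells, and join every hub to the line below it by a black segment. Take the segments parallel and in general position, and take the pair arcs sufficiently short. Then the segments are disjoint. Apart from ending at hubs, the black arcs meet the white drawing only in transversal crossings with occurrence arcs.

**Step 3.** Remove these crossings one at a time. Suppose that a black arc crosses the occurrence of a literal $\lambda$ in a clause $C$. Introduce a variable $\zeta$, replace $\lambda$ by $\zeta$ in $C$, and add the clause $\neg\zeta\vee\lambda$.

Put the hub of $\zeta$ at the crossing. Put the hub of $\neg\zeta$ next to it on the white arc, on the side of $\lambda$, and put the new clause farther along on that side. The piece between the two hubs is their pair arc. Join the hub of $\neg\zeta$ to the black arc by a short black branch.

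Denote the resulting formula by $F'$. The drawing is now a plane graph of maximum degree at most four. Its black part contains all hubs and consists of lines with finite trees attached.

**Step 4.** Redraw this graph periodically along the lines of a fine square grid. To do so, approximate the arcs by staircase paths and route the arcs at each vertex into distinct axis directions. Scale the grid to mesh $12$. Let $X$ consist of the integer points of the drawing, except for the white points at distance $1$ from a hub.

Call the pairs of sensors at distance $1$ *unit edges*. They form the black forest and a collection of finite trees, called *clusters*. There is a *pair cluster* for each variable of $F'$ and a *clause cluster* for each clause. A cluster approaches the hub of each of its literals by a *tip* at distance $2$ from that hub. For a pair cluster, these are the two literals of its variable.

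The clusters and the whole black set are the *parts* of $X$. The *zone* of a hub consists of the sensors at distance less than $6$ from it. Zones are disjoint. Since the parts run along grid lines and approach each other only at hubs, we have the following property.

**(G)** *Two sensors in different parts either are a tip and its hub or are at distance at least $\sqrt5$. If their distance is less than $6$, then they lie in one zone.*

A *selection* $\varphi$ chooses one tip in every cluster. A hub is *selected* if at least one of its tips is chosen. The network $T_\varphi$ consists of all unit edges and the edges from the chosen tips to their hubs. Put $\gamma=2^s-1$, and let $W^0$ denote energy with respect to the weights $|x-y|^s$. For a periodic selection,
$$W^0(T_\varphi)=\#\text{sensors}+\gamma\,(\#\text{clusters}+\#\text{selected hubs}). \tag{2}$$

**Lemma 3.** *There is $\eta_0=\eta_0(s)>0$ with the following property. For $\eta_0$-close weights and every periodic network $T$, some selection $\varphi$ with the same periods satisfies $W(T_\varphi)\le W(T)$.*

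*Proof.* All choices below are periodic. Each component of the finite quotient of $T$ contains a cycle with nonzero translation vector, since otherwise $T$ would have a finite component. Orient one such cycle in each component, and direct the remaining vertices toward it along a forest.

This gives a map $p:X\to X$ along edges of $T$ whose forward orbits never repeat. Keep only the edges $xp(x)$. The energy does not increase, and $T$ now has as many edges as sensors per period. Let $\rho(x)$ be the length of the longest edge at $x$.

In each cluster $\Gamma$ choose a sensor $x_\Gamma$ with $p(x_\Gamma)\notin\Gamma$. Call $\Gamma$ *near* if $|x_\Gamma-p(x_\Gamma)|<6$, and *far* otherwise. For a near cluster, both sensors lie in the zone of one hub $h_\Gamma$, and $\Gamma$ has a tip at that hub. For a far cluster, let $h_\Gamma$ be any hub at which it has a tip. These tips define $\varphi$.

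Let $h$ be a hub selected by a near cluster $\Gamma$. Follow $p$ from $x_\Gamma$ to the first sensor $y_h$ that is not the chosen sensor of a near cluster. All these steps stay in the zone of $h$, so $y_h$ exists. The last step joins different parts, so $\rho(y_h)\ge2$. Choose one such $y_h$ for each of these hubs. They are distinct because the zones are disjoint.

Charge $\gamma$ to every $x_\Gamma$ and to every $y_h$. Charge another $\gamma$ to $x_\Gamma$ when $\Gamma$ is far. The total charge is at least $\gamma(\#\text{clusters}+\#\text{selected hubs})$. Put
$$\Delta(x)=\rho(x)^s-1-\operatorname{charge}(x),\qquad \Delta=\sum_x\Delta(x).$$
The chosen sensor of a far cluster has charge at most $3\gamma$, while $6^s-1\ge3\gamma+2$. Every other charged sensor has charge $\gamma$ and $\rho\ge2$. Thus $\Delta(x)$ is either zero or at least
$$\kappa_0=\min\{2^{s/2}-1,\ 5^{s/2}-2^s,\ 2\}>0.$$
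By (2), $W^0(T)\ge W^0(T_\varphi)+\Delta$.

Call $x$ *regular* if $\Delta(x)=0$, and let $I\le\Delta/\kappa_0$ be the number of irregular sensors. By (G), a regular sensor with $\rho(x)>1$ has $\rho(x)=2$ and is of one of two kinds:

- a tip $x_\Gamma$ with $p(x_\Gamma)=h_\Gamma$;
- a hub $y_h=h$.

Consider a nonunit edge $xp(x)$ with both ends regular. If $x$ were a hub, then $p(x)$ would be one of its tips of the first kind, and $p(p(x))=x$, which is impossible. Hence $x$ is a tip and the edge belongs to $T_\varphi$.

Consequently, each edge $xp(x)$ of $T\setminus T_\varphi$ has either $x$ irregular, or $x$ regular and within distance $2$ of the irregular sensor $p(x)$. There are at most $I+12I$ such edges. The network $T_\varphi$ also has as many edges as sensors per period. So the two networks differ in at most $26I$ edges, which meet at most $52I$ sensors.

Only these sensors contribute to $W(T)-W(T_\varphi)$. At each of them $\rho(x)^s\le1+3\gamma+\Delta(x)$, and the edges of $T_\varphi$ have length at most $2$. For $\eta$-close weights it follows that
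$$W(T)-W(T_\varphi)\ge\Delta-\eta\,(\Delta+52\cdot2^{s+2}I).$$
This is nonnegative for $\eta\le\eta_0=(1+52\cdot2^{s+2}/\kappa_0)^{-1}$. □

A selection defines truth values: the literal chosen by a pair cluster is true. Let $\sigma$ be the assignment of $F$ in which $\xi$ has the value of its copy $\xi_1$. Call a clause cluster *wrong* if it chooses a false literal, and let $d$ be the number of selected hubs of false literals. There are at most $2d$ wrong clusters.

Divide the variables and clauses of $F'$, with their clusters, into *groups*.

- The group of a variable $\xi$ of $F$ is its cycle from Step 1, together with everything inserted into the cycle in Step 3.
- The group of a clause $C$ of $F$ is $C$, together with everything inserted into its occurrence arcs.

The group of $\xi$ is a cycle of implications. If it has no wrong cluster, then $\sigma(\xi)$ determines all its values. Each of its clauses then has exactly one true literal, so $\sigma(\xi)$ determines all its chosen tips as well.

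Call $C$ *sound* if no cluster is wrong in its group or in the groups of its variables. A sound clause is satisfied by $\sigma$. Hence
$$\#\text{violated clauses of }F\ \le\ \#\text{unsound clauses}\ \le\ Kd, \tag{3}$$
where $K$ can be computed from the construction. Conversely, each solution of $F$ comes from a selection with $d=0$: give every inserted variable the value of the literal it replaces.

**Lemma 4.** *There are $K,\kappa,\eta_1>0$, depending only on $F$ and $s$, such that the following holds for $\eta$-close weights with $\eta\le\eta_1$. There are a number $e_0$ and a periodic family of functions $\psi_C$, defined on the satisfying values of the variables of $C$, with $|\psi_C|\le K\eta$ and with two properties.*

(a) *Each solution $\sigma$ of $F$ yields a network $T$, having all periods of $\sigma$, such that*
$$\sum_{x\in X_N}E_x(T)=|Q_N|e_0+\sum_{C\text{ in }Q_N}\psi_C(\sigma)+O(N).$$

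(b) *Each periodic network $T$ with $\nu$ cells per period yields an assignment $\sigma$ with the same periods such that*
$$W(T)\ge\nu e_0+\sum_{C\text{ satisfied}}\psi_C(\sigma)+\kappa\cdot\#\text{violated clauses}.$$

*Proof.* The number of selected hubs is the number of variables of $F'$ plus $d$. By (2), $W^0(T_\varphi)$ is a constant per cell plus $\gamma d$.

To compute $W(T_\varphi)-W^0(T_\varphi)$, build $T_\varphi$ in three stages: first the unit edges, then the chosen edges of the variable groups, and then those of the clause groups. The first stage contributes a constant per cell. In each of the other stages, the increments from different groups add up, since no sensor meets chosen edges of two such groups. For clause groups this holds because each copy in Step 1 received at most one old occurrence.

Assign the increment of each variable group, in a periodic way, to one clause containing that variable. We obtain
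$$W(T_\varphi)=\nu e_0+\gamma d+\sum_Cf_C(\varphi),\qquad |f_C|\le K\eta, \tag{4}$$
where $f_C$ depends only on the choices in the groups of $C$ and its variables. For a nonperiodic selection, the same identity holds on $X_N$ up to $O(N)$.

Define $\psi_C$ as the minimum of $f_C$ over the choices that make $C$ sound and give its variables the prescribed values. For a solution $\sigma$, the choices in the variable groups are forced, and the clause groups are disjoint. Thus all these minima are attained simultaneously, with $d=0$. Breaking ties by a translation-invariant rule proves (a).

For (b), apply Lemma 3 and then (4). Sound clauses have $f_C\ge\psi_C(\sigma)$. By (3), the other clauses cause a total error of at most $K\eta d$, which is at most $\gamma d/2$ for small $\eta$. By (3) again, the remaining $\gamma d/2$ is at least a constant times the number of violated clauses. □

## 3. OPTIMALITY OF THE MINIMAL SPAN

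In this section $s=2$. We first encode the halting problem by finite patches on an empty background, as in the finite tiling problem [18]. We also need to bound the number of patches when the rules are violated.

**Lemma 5.** *Given a Turing machine, one can construct a finite alphabet containing an empty symbol and a seed symbol, and a translation-invariant local rule for the cells of $\mathbb Z^2$, with the following properties.*

(a) *The empty configuration obeys the rule.*

(b) *If the machine halts on the blank tape, then some periodic configuration containing a seed obeys the rule.*

(c) *If it does not halt, then every periodic configuration has at least as many cells violating the rule as it has seeds.*

*Proof.* The other symbols are the borders $\langle$, $\rangle$ and the tape letters, each with a flag that is on or off. A tape letter records a tape symbol and, if the head is present, the state.

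Row $0$ of the *true diagram* is a seed at position $0$. Row $t\ge1$ has borders at positions $-t$ and $t$, and between them the tape after $t-1$ steps. Empty cells have no obligations. The other cells must satisfy the following conditions.

1. The three cells above a seed contain $\langle$, the initial tape letter, and $\rangle$.
2. A left border or a tape letter has the same flag as its right neighbor. A tape letter showing a nonhalting state has its flag off.
3. Above a border or tape letter whose flag is off stands the tape letter produced by one step of the machine from this cell and its two neighbors. Borders and their outer neighbors are read as blank tape without a head. If the step is undefined, the condition fails.
4. Above and to the left of a left border whose flag is off stands a left border. The symmetric condition holds for right borders.

Property (a) is clear. For (b), truncate the true diagram at the halting row, turn on the flags in that row, and repeat the patch with a large period.

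For (c), place the true diagram at a given seed. Call a row *correct* if the configuration agrees with it, apart from flags. Row $0$ is correct. Some row is not, since a periodic translate of the seed lies directly above it.

Choose a correct row followed by an incorrect one. Some cell of the correct row violates the rule. For row $0$ this follows from condition 1. In any other row, condition 2 would force all flags to be off, and conditions 3 and 4 would make the next row correct.

A correct row is a single seed or a segment $\langle\cdots\rangle$ with no borders inside. Any of its cells therefore determines the row and its seed. Distinct seeds thus give distinct violating cells. □

Encode the symbols by bit strings. Read every string beginning with $1$ as the seed, and every unused string as the empty symbol. Express the rule at each cell by clauses with private auxiliary variables, and remove the crossings. This gives a plane formula $F$.

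A violation of the rule forces a violated clause either in the formula for that cell or in the crossovers on its arcs. Construct $X$ from $F$. If the machine does not halt, then (3) and Lemma 5 give, for every periodic selection,
$$\#\text{seeds}\le K_0d, \tag{5}$$
where $K_0$ is computable from the construction.

The empty configuration gives a $\Lambda$-periodic selection $\varphi_0$ with $d=0$. Call its tips *primary*, and put $P=T_{\varphi_0}$. We now move some sensors so that $P$ becomes the minimal span while seeds receive a small reward.

Move each tip and its neighbor in the cluster along their grid line. Let $g$ be the new distance from the tip to its hub, and $\ell$ its new distance from its neighbor. Choose rational pairs $(g,\ell)$ close to $(2,1)$ such that
$$g^2-\ell^2=3,\quad g<2\quad\text{in clause clusters};\qquad 2g^2-\ell^2=7,\quad g>2\quad\text{in pair clusters}.$$
In every cluster, make $g$ strictly smallest at the primary tip. These choices are possible because both conics pass through $(2,1)$, and so their rational points are dense near it.

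Let $\xi$ be the first bit of a cell, and consider the tip by which the pair cluster of $\xi_1$ declares $\xi$ true. This tip is not primary. Increase its $\ell$ by a small rational amount, so that $2g^2-\ell^2=7-\delta$ with $0<\delta\le2/K_0$. Keep all displacements small enough that the new squared distances are $\eta_0$-close weights on $X$. We retain the name unit edges for their displaced images.

Starting from the unit edges, add the chosen edges of a periodic selection $\varphi$.

- A chosen pair tip increases its own energy by $g^2-\ell^2$ and that of its hub by $g^2-1$. The total is $6$, or $6-\delta$ at a seed.
- A chosen clause tip increases its own energy by $3$. It does not affect the hub of a true literal, because its $g$ is smaller than that of the pair tip.
- Each selected hub of a false literal adds at least $2$.

Therefore,
$$W(T_\varphi)\ge W(P)-\delta\cdot\#\text{seeds}+2d, \tag{6}$$
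with equality when $d=0$.

If the machine halts, then Lemma 5(b) and (6) give a network better than $P$. If it does not, then (5), (6), and Lemma 3 show that no periodic network is better than $P$. In that case $P$ is optimal by Theorem 1.

It remains to identify the minimal span. Let $P_N$ be any minimal span of $X_N$. The unit edges form a forest and are lighter than all other edges, so $P_N$ contains all unit edges inside $X_N$. The primary edge of a cluster is the unique lightest edge leaving it. It therefore belongs to $P_N$ whenever the cluster and its primary hub lie in $X_N$.

These edges account for all but $O(N)$ edges of $P_N$, and all but $O(N)$ edges of $P$ meeting $X_N$. Every edge of $P_N$ is short. Hence $W(P_N)=|X_N|\overline W(P)+O(N)$. After scaling the coordinates to integers, we arrive at the following result.

**Theorem 2.** *Let the weights be squared distances. From a Turing machine one can compute a layout $X\subset\mathbb Z^2$ and a periodic network $P$ such that, for any minimal spans $P_N$ and optimal communication trees $T_N^*$ of $X_N$,*
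$$\lim_{N\to\infty}\frac{W(P_N)}{W(T_N^*)}=\frac{\overline W(P)}{w}.$$
*This limit equals $1$ if and only if the machine does not halt on the blank tape. In particular, asymptotic optimality of the minimal span is undecidable.*

**Corollary 1.** *For integer layouts and squared distances, deciding whether a given periodic network is optimal is $\Pi^0_1$-complete. Moreover, for every algorithm that lists valid rational lower bounds on $w$, there is a layout whose minimal span is asymptotically optimal but for which no listed bound equals $w$.*

*Proof.* By Theorem 1, a periodic network fails to be optimal exactly when a better periodic network exists, and these can be enumerated. Hardness follows from Theorem 2. If the bounds always reached $w=\overline W(P)$ for nonhalting machines, then the set of nonhalting machines would be recursively enumerable. □

## 4. STABLY APERIODIC LAYOUTS

Let $s\ge1$ be arbitrary again. Let $\tau$ be a finite set of Wang tiles, that is, unit squares with colored sides that must match in a tiling. Identify $\tau$ with $\mathbb Z_q$.

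We construct a planar system of constraints whose solutions encode the tilings by $\tau$. Each tile will occupy a large block. Within that block, each type of constraint will see the same collection of values, whichever tiling is encoded.

A *table* is a function $\mathbb Z_q^2\to\mathbb Z_2$. Let $\Omega$ be the set of pairs consisting of an element of $\mathbb Z_q$ and a table, and put $m=|\Omega|^2$. An Euler tour of the complete directed graph with loops on $\Omega$ gives a cyclic sequence
$$\beta_j=(\mu_j,A_j),\qquad j\in\mathbb Z_m,$$
in which $(\beta_j,\beta_{j+1})$ takes every value in $\Omega^2$ exactly once.

Let $e_1,e_2$ be the standard basis. For $i\in\{1,2\}$ and $a\in\mathbb Z_m$, define a relation $R_{i,a}$ on $\tau$. If $a\ne-1$, it is equality. If $a=-1$, it consists of the pairs $(t,t')$ such that $t'$ may be placed next to $t$ in direction $e_i$.

For $\theta=(\theta_1,\theta_2)\in\mathbb Z_m^2$, put $j=\theta_1+\theta_2$ and define four *messages*:
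$$M^i_1(\theta)=(\theta_i,\beta_{j+1}),\qquad M^i_2(\theta)=A_j,\qquad M^i_3(\theta)=A_j+\chi,\qquad M^i_4(\theta)=\beta_j.$$
Here $\chi$ is the table with $\chi(y,y')=0$ exactly when $(y-\mu_j,\,y'-\mu_{j+1})\in R_{i,\theta_i}$. Observe that $M_1^i(\theta)$ and $M^i_4(\theta)$ together determine $\theta$.

The system consists of *nodes* joined by *wires*, which carry values from finite sets. The *view* of a node is the tuple of values on its wires. Each cell $z$ has ten nodes:

- a *corner* at $z$;
- a *clock* at $z+(1/2,1/2)$;
- for each $i$, four nodes $U_1^i,\dots,U_4^i$, placed in this order on the segment from $z$ to $z+e_i$.

The five pieces of each segment are wires. The middle one carries a triple $(y,y',o)\in\mathbb Z_q^2\times\mathbb Z_2$, and the others carry elements of $\mathbb Z_q$. A clock is wired to all eight $U$-nodes on the lower and left sides of its square, and to $U_1,U_4$ on the upper and right sides. The system is plane. Its constraints are as follows.

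1. The four wires of a corner carry the same value $y(z)$.
2. A clock has a value $\theta(z)$. It sends $M^i_l(\theta(z))$ to the node $U^i_l$ of its own cell. For $l\in\{1,4\}$, it also sends $M^1_l(\theta(z)+e_2)$ to $U_l^1$ on its upper side and $M^2_l(\theta(z)+e_1)$ to $U_l^2$ on its right side.
3. At $U^i_1$ and $U^i_4$, the two wires along the segment agree, and the two clock wires agree.
4. At $U^i_2$, the preceding wire carries the component $y$ of the middle wire, and $o$ is the value at $(y,y')$ of the table received from the clock.
5. At $U^i_3$, the following wire carries the component $y'$, and $o$ is again the value at $(y,y')$ of the table received from the clock.

Wherever the constraints hold, $\theta(z+e_i)=\theta(z)+e_i$. Put $t(z)=y(z)-\mu_{\theta_1(z)+\theta_2(z)}$. Conditions 4 and 5 together say that $\chi(y(z),y(z+e_i))=0$, that is,
$$(t(z),t(z+e_i))\in R_{i,\theta_i(z)}.$$
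Call $z_0+\{0,\dots,m-1\}^2$ a *block* if $\theta(z_0)=(0,0)$. In a solution, $t$ is constant on blocks, and the blocks form a tiling by $\tau$. Conversely, every tiling gives a solution, which is periodic if the tiling is.

**Lemma 6.** *Suppose that all constraints hold within distance $3m$ of the initial cell $z_0$ of a block. For each of the ten types of nodes, the multiset of views in the block depends only on $\tau$, and not on the encoded tiles.*

*Proof.* The view of a clock is determined by $\theta$, which takes every value once in the block.

Fix $i$ and $a$, and let $z$ run over the $m$ cells of the block with $\theta_i(z)=a$. Both $t=t(z)$ and $t'=t(z+e_i)$ are constant on these cells. The index $j=\theta_1(z)+\theta_2(z)$ runs over $\mathbb Z_m$. Hence, for a uniformly chosen $z$, the four quantities $\mu_j,A_j,\mu_{j+1},A_{j+1}$ are independent and uniform.

We have $y=t+\mu_j$ and $y'=t'+\mu_{j+1}$. The views of the corner and of $U^i_1,\dots,U^i_4$ are fixed functions of, respectively,
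$$y,\qquad (y,a,\beta_{j+1}),\qquad (y,y',A_j),\qquad (y,y',A_j+\chi),\qquad (y',\beta_j).$$
Apart from the fixed entry $a$, each tuple is uniformly distributed on the product of the ranges of its entries. For the fourth tuple, note that $\chi$ is fixed once $\mu_j$ and $\mu_{j+1}$ are fixed, and then $A_j+\chi$ is uniform. These distributions do not depend on $t$ and $t'$. Summing over $a$ proves the claim. □

We now turn the system into a plane formula. Encode the value of each wire by bits placed across its midpoint. Around each node, take a region extending along its wires to these midpoints. Inside the region, express the constraint of the node, including the validity of the codes, by clauses with private auxiliary variables. Remove the crossings within that region.

Let $X_\tau$ be the layout constructed from this formula in Section 2. It does not depend on $s$. Fix $\eta$-close weights and apply Lemma 4. Below, constants depend only on $\tau$ and $s$.

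For a node $u$ and a view satisfying its constraint, let $\Phi_u$ be the least sum of the $\psi_C$ over the clauses of $u$. The minimum is taken over the values of its auxiliary variables that satisfy these clauses. Then $|\Phi_u|\le K\eta$. The auxiliary variables are private, so for a solution of the system all these minima can be attained simultaneously.

Assume that $\tau$ tiles the plane. By Lemma 6, the sum of the $\Phi_u$ over a block has the same value $m^2\overline\Phi$ for all blocks satisfying its hypothesis, and $|\overline\Phi|\le K\eta$. By Lemma 4(a), every tiling yields a network with
$$\overline W(T)=(e_0+\overline\Phi)/k. \tag{7}$$
This network can be taken periodic if the tiling is periodic.

Now let $T$ be any periodic network, and take the assignment from Lemma 4(b). Call a node *faulty* if one of its clauses is violated, and let $f$ be the number of faulty nodes. Then
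$$W(T)\ge\nu e_0+\sum_{u\text{ not faulty}}\Phi_u+(\kappa-K\eta)f.$$

Consider the blocks with no faulty node within distance $3m$ of their initial cell. They are disjoint, since the clocks of two overlapping blocks would force their initial cells to coincide. They cover every cell at distance more than $4m$ from all faulty nodes, and so they omit at most $Kf$ cells per period.

The covered cells contribute $\overline\Phi$ each on average, by Lemma 6. Replacing the contribution of an omitted cell by $\overline\Phi$ changes it by at most $K\eta$. Consequently, for sufficiently small $\eta$,
$$W(T)\ge\nu(e_0+\overline\Phi)+\kappa f/2. \tag{8}$$
Together with (7) and Theorem 1, this gives $w=(e_0+\overline\Phi)/k$. Thus every tiling yields an optimal network.

Suppose finally that an optimal network is invariant under a nonzero translation. This translation permutes the finite set $X_\tau/\Lambda$, so some nonzero multiple $v$ of it lies in $\Lambda$. Apply (8) to the networks $T_n$ of Lemma 2. Their numbers of faulty nodes per period are bounded independently of $n$.

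The corresponding assignments have period $v$ and satisfy all constraints in strips parallel to $v$ whose widths tend to infinity. After translating these strips to the origin and passing to a subsequence, we obtain a solution of the whole system with period $v$. It encodes a tiling with a nonzero period.

Such a tiling has only finitely many patterns on strips of a given width parallel to its period. Two disjoint translates of a sufficiently wide strip therefore carry the same pattern. Repeating the part between them gives a doubly periodic tiling. This completes the proof of the following theorem.

**Theorem 3.** *Fix $s\ge1$. From a Wang tile set $\tau$ that tiles the plane, one can compute a layout $X_\tau\subset\mathbb Z^2$ and a rational $\eta>0$ such that, for all $\eta$-close weights, the following are equivalent:*

(i) *$\tau$ admits a doubly periodic tiling;*

(ii) *some periodic network is optimal;*

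(iii) *some optimal network is invariant under a nonzero translation.*

Aperiodic tile sets, which tile the plane but never periodically, exist [9]; eleven tiles suffice [19]. Apply Theorem 3 to such a set, and recall that small displacements give $\eta$-close weights.

**Corollary 2.** *For some $k$ and every $s\ge1$, the space $\mathbb R^{2k+4}$ of sensor positions and lattice bases contains a nonempty open set of layouts with the following property. For the weights $|x-y|^s$, optimal networks exist, but none is invariant under a nonzero translation.*

**Corollary 3.** *Fix $s\ge1$. No algorithm decides, for an integer layout with weights $|x-y|^s$, whether a periodic optimal network exists. This remains true if the input includes a rational $\eta>0$ and the answer is promised to be the same for all $\eta$-close weights.*

*Proof.* It is undecidable whether a Wang tile set admits a doubly periodic tiling [10]. Add to the given set an aperiodic set with new colors. The union tiles the plane, and it does so periodically exactly when the given set does. Apply Theorem 3. □

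## 5. CONCLUSIONS

The optimal mean energy of a regular layout is approached by periodic networks of period $n$ with error $O(1/n)$. Exact optimality behaves differently. For squared distances, the verification of the minimal span carried out in [1] for particular coverings cannot be extended to an algorithm for all integer layouts. For every fixed $s\ge1$, there is an open set of layouts in which every optimal network loses all translational symmetry.

Our layouts have many sensors per cell, and the energy differences are small. The coordinates in Theorem 2 are tuned exactly; stability under displacements is proved only for Theorem 3 and its corollaries. We do not know the least number of sensors per cell for which Corollary 2 holds, or whether $w$ can be irrational for an integer layout with squared distances.
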